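\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rv}{\tilde{\omega}}
\newcommand{\amb}{\mathfrak{P}}
\newcommand{\hamb}{\widehat{\mathfrak{P}}}

\title{A Short Convergence Proof for\\ Distributionally Robust Stochastic Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} In this paper, we give a short, self-contained proof of the convergence theorem of Gangammanavar and Bansal for the distributionally robust stochastic decomposition (DRSD) method. The theorem states that, with probability one, some subsequence of the incumbent solutions has only optimal accumulation points. The proof has two main steps: (1) a count of dual vertices shows that new cuts are asymptotically exact, and (2) the pigeonhole principle, applied to a fixed number of consecutive iterations, bounds the optimality gap of the incumbent. With the standard scaling of cuts, the same argument shows that \emph{every} accumulation point of the incumbent sequence is optimal. The proof covers all parameter choices for which the theorem is true. A counterexample rules out the others, including the endpoint $\gamma=1$ of the incumbent test, which the original statement allows.

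\section{Introduction}\label{sec:intro}

A two-stage distributionally robust linear program chooses a first-stage decision against the worst distribution in an ambiguity set $\amb$ on a sample space $\Omega$. It has the form
\begin{equation}\label{eq:problem}
 f^*=\min_{x\in\X}\Big\{f(x):=c^\top x+\sup_{P\in\amb}\E_P[Q(x,\rv)]\Big\},
\end{equation}
where the recourse cost is
\begin{equation}\label{eq:recourse}
 Q(x,\omega)=\min\{d^\top y \mid Wy=r(\omega)-T(\omega)x,\ y\ge 0\}.
\end{equation}

Gangammanavar and Bansal \cite{GB} introduced the DRSD method for this problem. Each iteration minimizes a cutting-plane model to find a candidate solution, draws one observation, solves two second-stage programs, and multiplies the old cuts by a factor $\theta^k$, normally $(k-1)/k$. A test with parameter $\gamma$ decides whether the candidate replaces the incumbent solution. Their main result \cite[Theorem~4.4]{GB} asserts that, with probability one, the incumbents have a subsequence whose accumulation points all solve \eqref{eq:problem}. Our purpose is to prove this result more simply. All references to \cite{GB} are to the preprint of November 2020.

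\subsection{Contributions}
\begin{enumerate}
\item \emph{A Short Proof}: The argument in \cite{GB} distinguishes between finitely and infinitely many changes of the incumbent, averages a telescoping sum over these changes, and then combines several subsequences. It invokes, without proof, uniform convergence of the cutting-plane models. We replace all of this by one estimate on a window of consecutive iterations. The complete proof consists of Lemmas~\ref{lem:lower}, \ref{lem:exact} and \ref{lem:test} and Theorem~\ref{thm:main}. It uses no result of \cite{GB} or of the stochastic decomposition literature.

\item \emph{A Stronger Conclusion}: If $\theta^k\to1$, the same estimate shows that the objective values of the whole incumbent sequence converge to $f^*$.

\item \emph{The Exact Range of Parameters}: The description in \cite{GB} admits $\gamma\in(0,1]$ and, for general ambiguity sets, $\theta^k\in[0,1]$. In this generality the theorem is false. We show that it holds for all instances if and only if $\gamma<1$ and
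\begin{equation}\label{eq:theta}
 \limsup_{k\to\infty}\ \theta^{k+1}\cdots\theta^{k+N}=1\qquad\text{for every } N\ge1.
\end{equation}
The factors $\theta^k=(k-1)/k$, used for both families of ambiguity sets in \cite{GB}, satisfy \eqref{eq:theta}.
\end{enumerate}

\subsection{Related work}
DRSD extends the stochastic decomposition (SD) method of Higle and Sen \cite{HS91}, a sampling-based relative of the L-shaped method \cite{VW}. The analysis in \cite{GB} follows that of \cite{HS91}, and these two papers are the closest to ours. Higle and Sen \cite{HS94} later added a proximal term to the master problem. For methods with such a term, convergence of the whole incumbent sequence was obtained by Sen and Liu \cite{SL} and, for multistage problems, by Gangammanavar and Sen \cite{GS}. The method studied here has no proximal term.

Several of our ingredients are classical. Deducing convergence of a cutting-plane method from the existence of two nearby iterates is Kelley's argument \cite{Kelley}. Compactness is combined with fading cuts in \cite{HS91} to extract a good subsequence of candidates. Packing arguments are used by Linderoth and Wright \cite{LW} for rejected candidates and by Lan \cite{Lan} for dual dynamic programming. The estimate for a rejected candidate in Lemma~\ref{lem:test} is the usual null-step inequality of bundle methods; see, e.g., \cite[(19)]{BLZ}. Lemma~\ref{lem:exact} is the counterpart of the asymptotic exactness results in \cite{HS91} and \cite[Lemma~4.2]{GB}. Its proof exploits the finiteness of the set of dual vertices, as do \cite{VW,PG}. The simplification comes from applying these ideas to windows of \emph{fixed} length. On such a window the cuts hardly fade, and errors that tend to zero cannot accumulate.

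\subsubsection*{Organization}
We state the assumptions in \S\ref{sec:approx} and the algorithm in \S\ref{sec:alg}. The theorem is proved in \S\ref{sec:conv}, the counterexample is in \S\ref{sec:example}, and \S\ref{sec:conc} concludes. Appendix~\ref{sec:app}, which the main proof does not use, checks the assumptions for moment and Wasserstein ambiguity sets.

\subsubsection*{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\delta_\omega$ for the unit mass at $\omega$. For distributions $P,P'$ on $\Omega$, let
\[
 \operatorname{dist}(P,P')=\sup_{x\in\X}\big|\E_P[Q(x,\rv)]-\E_{P'}[Q(x,\rv)]\big|,
\]
and let $\mathbb H$ be the associated Hausdorff distance between sets of distributions. In \cite{GB} the distance is defined by a general class of test functions and is used as an upper bound for this one; see the proof of Proposition~4.1 there.

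\section{Approximating Ambiguity Set and Recourse Function}\label{sec:approx}
We work under the following assumptions of \cite{GB}.
\begin{enumerate}[label=(A\arabic*)]
\item The set $\X$ is nonempty and compact.
\item Only $r$ and $T$ depend on $\omega$, and they are measurable. The dual region $\{\pi\mid W^\top\pi\le d\}$ is a nonempty polytope, whose vertex set we denote by $\V$.
\item The recourse cost is normalized so that $Q\ge0$ on $\X\times\Omega$.
\item The observations $\omega^1,\omega^2,\dots$ are independent, with common distribution $P^\star$.
\end{enumerate}

\subsection{Approximating the Ambiguity Set}
In iteration $k$, the set $\amb\neq\emptyset$ is replaced by a nonempty closed set $\hamb^k$ of distributions on $\Omega^k=\{\omega^1,\dots,\omega^k\}$, built from these observations. With probability one, these sets are assumed to satisfy:
\begin{enumerate}[label=(P\arabic*)]
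\item $\theta^kP+(1-\theta^k)\delta_{\omega^k}\in\hamb^k$ for all $k\ge2$ and $P\in\hamb^{k-1}$, where $\theta^k\in[0,1]$;
\item $\mathbb H(\hamb^k,\amb)\to0$;
\item $C:=\sup_k\sup_{P\in\hamb^k}\E_P\|T(\rv)\|<\infty$.
\end{enumerate}
Properties (P1) and (P2) are the standing hypotheses (i) and (ii) of \cite[\S3]{GB}. Property (P3) is the bound on $T$ from assumption (A2) of \cite{GB}, which is stated there for $\amb$ and applied to $\hamb^k$ in the proof of Proposition~4.1. It is automatic when $T$ is bounded. In particular it holds when $\Omega$ is compact and the data are continuous, as they are taken to be in the proof of \cite[Proposition~2.3]{GB}. Our convergence proof needs neither of these last two conditions.

Define
\[
 G^k(x)=\max_{P\in\hamb^k}\E_P[Q(x,\rv)],\qquad g^k(x)=c^\top x+G^k(x).
\]
The definition of $\mathbb H$ and (P2) give
\begin{equation}\label{eq:unif}
 \sup_{x\in\X}|g^k(x)-f(x)|\le\mathbb H(\hamb^k,\amb)\to0 .
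\end{equation}

\subsection{Approximating the Recourse Problem}
By linear programming duality, $Q(x,\omega)=\max_{\pi\in\V}\pi^\top[r(\omega)-T(\omega)x]$. The algorithm stores the vertices it has found in sets $\{0\}=\Pi^0\subseteq\Pi^1\subseteq\dots\subseteq\V\cup\{0\}$. Define
\[
 Q^k(x,\omega)=\max_{\pi\in\Pi^k}\pi^\top[r(\omega)-T(\omega)x],\qquad
 \phi^k(x)=c^\top x+\max_{P\in\hamb^k}\E_P[Q^k(x,\rv)].
\]
Since $Q\ge0$, we have $Q^k\le Q$.

\section{Distributionally Robust Stochastic Decomposition}\label{sec:alg}
In iteration $k$, the \emph{cut at a point} $z\in\X$ is formed as follows. For each $\omega\in\Omega^k$ choose $\pi(\omega)\in\Pi^k$ attaining the maximum in $Q^k(z,\omega)$. Choose $P\in\hamb^k$ attaining the maximum in $\phi^k(z)$, and set
\[
 \ell^k_z(x)=\E_P\big[\pi(\rv)^\top(r(\rv)-T(\rv)x)\big].
\]
By construction,
\begin{equation}\label{eq:cut}
 c^\top z+\ell^k_z(z)=\phi^k(z)\qquad\text{and}\qquad \ell^k_z\le G^k\ \text{ on }\X .
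\end{equation}
Algorithm~\ref{alg} states the method. We omit the stopping rule, since the theorem concerns infinite runs. Ties may be broken by any measurable rule that uses only the information available at the time.

\begin{algorithm}[ht]
\caption{The DRSD method of \cite{GB}}\label{alg}
\begin{algorithmic}[1]
\State Choose $\hat x^0\in\X$ and $\gamma\in(0,1]$. Set $f^0=0$ and $\Pi^0=\{0\}$.
\For{$k=1,2,\dots$}
\State Choose a candidate $x^k\in\arg\min_{x\in\X}f^{k-1}(x)$, and then draw $\omega^k$.
\State Obtain $\Pi^k$ by adding to $\Pi^{k-1}$ optimal dual vertices of \eqref{eq:recourse} at $(x^k,\omega^k)$ and $(\hat x^{k-1},\omega^k)$.
\State Multiply all stored cuts by $\theta^k$. Then store the cuts at $x^k$ and at $\hat x^{k-1}$.
\State Let $h^k$ be the maximum of the stored cuts, and $f^k(x)=c^\top x+h^k(x)$.
\State Set the incumbent $\hat x^k=x^k$ if test \eqref{eq:test} holds, and $\hat x^k=\hat x^{k-1}$ otherwise.
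\EndFor
\end{algorithmic}
\end{algorithm}

The incumbent test is
\begin{equation}\label{eq:test}
 f^k(x^k)-f^k(\hat x^{k-1})<\gamma\,\big[f^{k-1}(x^k)-f^{k-1}(\hat x^{k-1})\big].
\end{equation}
Its right-hand side is nonpositive, because $x^k$ minimizes $f^{k-1}$.

The next lemma collects two elementary facts. They correspond to Theorem~3.1 and part of the proof of Proposition~4.1 in \cite{GB}.

\begin{lemma}\label{lem:lower}
With probability one, $f^k\le g^k$ on $\X$ for all $k\ge1$, and the functions $f$ and $f^k,g^k,\phi^k$ $(k\ge1)$ have a common Lipschitz constant $L$ on $\X$.
\end{lemma}
\begin{proof}
Property (P1) and $Q\ge0$ give $\theta^kG^{k-1}\le G^k$. With \eqref{eq:cut}, induction gives $h^k\le G^k$, that is, $f^k\le g^k$. By (P3), each of $f^k,g^k,\phi^k$ is a maximum of affine functions whose slopes have norm at most $L:=\|c\|+C\max_{\pi\in\V}\|\pi\|$. This constant passes to $f$ by \eqref{eq:unif}.
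\end{proof}

\begin{remark}
We follow the text of \cite[\S3]{GB}, since the pseudocode there has misprints in the rescaling step and the incumbent update. That pseudocode also starts from $\Pi^0=\emptyset$ and forms the candidate cut before storing the incumbent's vertex. The proof below covers both variants: read $\max\emptyset$ as $-\infty$, and note that the equality in \eqref{eq:cut} is used only after $\Pi^k$ has stopped growing.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}
On a given sample path, $o(1)$ denotes a real sequence that tends to zero as $k\to\infty$. We first show that the model is asymptotically exact at the points where cuts have just been formed. This is the only probabilistic step.

\begin{lemma}\label{lem:exact}
With probability one, $f^k(z^k)=f(z^k)+o(1)$ for each of the three sequences $z^k=x^k$, $z^k=\hat x^{k-1}$ and $z^k=\hat x^k$.
\end{lemma}
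\begin{proof}
Since $\hat x^k\in\{x^k,\hat x^{k-1}\}$, it suffices to treat the first two sequences. For these, $\omega^k$ is independent of $(z^k,\Pi^{k-1})$. Let
\[
 A^k=\{\omega\in\Omega\mid Q^{k-1}(z^k,\omega)<Q(z^k,\omega)\}.
\]
Whenever $\omega^k\in A^k$, iteration $k$ stores a new vertex. Hence
\[
 \E\Big[\sum_kP^\star(A^k)\Big]=\sum_k\Pr(\omega^k\in A^k)\le|\V|,
\]
and so $P^\star(A^k)\to0$ almost surely. Put $\xi=(r,T)$. Almost surely, every $\xi(\omega^j)$ lies in the support of the law of $\xi$ under $P^\star$. Fix a sample path with these two properties and (P1)--(P3). The sets $\Pi^k$ are eventually constant, so $Q^k$ equals a fixed function $\bar Q\le Q$ for all large $k$.

Suppose that $z^k\to\bar z$ along a subsequence. We claim that $\bar Q(\bar z,\omega^j)=Q(\bar z,\omega^j)$ for every $j$. Otherwise $Q-\bar Q$, which is a continuous function of $(x,\xi)$, is positive on a neighborhood $U\times U'$ of some $(\bar z,\xi(\omega^j))$. Then $P^\star(A^k)\ge P^\star(\xi\in U')>0$ for infinitely many $k$, a contradiction.

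The claim gives $\phi^k(\bar z)=g^k(\bar z)$ for all large $k$. By Lemma~\ref{lem:lower} and \eqref{eq:cut}, along the subsequence,
\[
 0\le g^k(z^k)-f^k(z^k)\le g^k(z^k)-\phi^k(z^k)\le2L\|z^k-\bar z\|\to0 .
\]
Every subsequence of $\{z^k\}$ has a convergent subsequence, so $g^k(z^k)-f^k(z^k)\to0$ along the whole sequence. Now apply \eqref{eq:unif}.
\end{proof}

From here on we fix a sample path on which \eqref{eq:unif} and both lemmas hold. Define the optimality gap of the incumbent and the model error at the candidate by
\[
 u^k=f(\hat x^k)-f^*\ge0,\qquad e^k=f(x^k)-f^{k-1}(x^k).
\]
Whatever the outcome of the incumbent test, the second quantity controls the first.

\begin{lemma}\label{lem:test}
We have $u^k\le u^{k-1}+o(1)$ and $(1-\gamma)u^k\le e^k+o(1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lower} and \eqref{eq:unif}, for $k\ge2$,
\begin{equation}\label{eq:min}
 f^{k-1}(x^k)=\min_\X f^{k-1}\le\min_\X g^{k-1}=f^*+o(1).
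\end{equation}
If the test holds, then $\hat x^k=x^k$ and $f^k(x^k)<f^k(\hat x^{k-1})$. Lemma~\ref{lem:exact} gives $u^k\le u^{k-1}+o(1)$, and \eqref{eq:min} gives $u^k=f(x^k)-f^*\le e^k+o(1)$.

If the test fails, then $\hat x^k=\hat x^{k-1}$ and $u^k=u^{k-1}$. Applying Lemma~\ref{lem:exact} to the three terms of \eqref{eq:test} other than $f^{k-1}(x^k)$, we get
\[
 f(x^k)-f(\hat x^k)\ge\gamma\,[f^{k-1}(x^k)-f(\hat x^k)]-o(1).
\]
Add $f(\hat x^k)-f^{k-1}(x^k)$ to both sides and use \eqref{eq:min}:
\[
 e^k\ge(1-\gamma)\,[f(\hat x^k)-f^{k-1}(x^k)]-o(1)\ge(1-\gamma)u^k-o(1).\qedhere
\]
\end{proof}

We can now prove the main theorem. Part (a) is the assertion of \cite[Theorem~4.4]{GB}.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and (P1)--(P3), and let $\gamma\in(0,1)$. The following hold with probability one.
\begin{enumerate}[label=(\alph*)]
\item If $\{\theta^k\}$ satisfies \eqref{eq:theta}, then $\{\hat x^k\}$ has a subsequence all of whose accumulation points solve \eqref{eq:problem}.
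\item If $\theta^k\to1$, in particular if $\theta^k=(k-1)/k$, then $f(\hat x^k)\to f^*$, and every accumulation point of $\{\hat x^k\}$ solves \eqref{eq:problem}.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\varepsilon>0$ and cover $\X$ by $N$ sets of diameter at most $\varepsilon$. For every $k\ge1$, the pigeonhole principle gives indices
\[
 k\le i<j\le k+N\qquad\text{with}\qquad\|x^i-x^j\|\le\varepsilon .
\]
By Lemma~\ref{lem:lower} and \eqref{eq:unif}, the functions $h^1,h^2,\dots$ have a common upper bound $B\ge0$ on $\X$. Put $\lambda^k=\theta^{k+1}\cdots\theta^{k+N}$. The rescaling step gives $h^{j-1}\ge\mu h^i$ with $\mu=\prod_{i<m<j}\theta^m\in[\lambda^k,1]$. Therefore $f^{j-1}\ge f^i-B(1-\lambda^k)$ on $\X$. Since $f-f^i$ is $2L$-Lipschitz,
\[
 e^j\le f(x^j)-f^i(x^j)+B(1-\lambda^k)\le\big[f(x^i)-f^i(x^i)\big]+2L\varepsilon+B(1-\lambda^k).
\]
The bracket is $o(1)$ by Lemma~\ref{lem:exact}. Apply the first inequality of Lemma~\ref{lem:test} at most $N$ times, and then the second. As $N$ is fixed, this yields
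\[
 (1-\gamma)u^{k+N}\le(1-\gamma)u^j+o(1)\le e^j+o(1)\le2L\varepsilon+B(1-\lambda^k)+o(1).
\]
Let $k\to\infty$ and then $\varepsilon\to0$. In case (a), $\limsup_k\lambda^k=1$, and we obtain $\liminf_ku^k=0$. In case (b), $\lambda^k\to1$, and we obtain $u^k\to0$. The statements about accumulation points follow because $f$ is continuous on the compact set $\X$.
\end{proof}

\section{Necessity of the Parameter Conditions}\label{sec:example}
We now show that the conclusion of Theorem~\ref{thm:main}(a) fails for every parameter choice that it excludes.

\begin{proposition}\label{prop:example}
Let $\gamma\in(0,1]$ and a sequence $\{\theta^k\}$ in $[0,1]$ be given. If $\gamma=1$, or if \eqref{eq:theta} fails, then there are an instance satisfying (A1)--(A4) and (P1)--(P3) and a run of Algorithm~\ref{alg} in which the incumbent is constant and not optimal.
\end{proposition}
\begin{proof}
Let $\Omega$ be a single point, so that (P1)--(P3) hold for any $\theta^k$. For an integer $n\ge1$ and a real $M\ge1$, take
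\[
 \X=[0,1]^n,\qquad c=\tfrac1{2n}\mathbf 1,\qquad Q(x)=\max_{1\le i\le n}(M-x_i).
\]
This is \eqref{eq:recourse} with $r=M\mathbf 1$, $T=I$, and the unit simplex as dual region. The origin is not optimal, since $f(0)=M$ and $f(\mathbf 1)=M-\frac12$. Start with $\hat x^0=x^1=0$, so that $\hat x^1=0$. Here $f^k\le f$ for $k\ge1$, with equality at $x^k$ and $\hat x^{k-1}$. Thus, for $k\ge2$ and as long as the incumbent has stayed at $0$, the test reads
\begin{equation}\label{eq:extest}
 f(x^k)-M<\gamma\,[f^{k-1}(x^k)-M].
\end{equation}
If $\gamma=1$, this never holds, because $f^{k-1}\le f$.

If \eqref{eq:theta} fails, there are $N$ and $\lambda<1$ with $\theta^{k+1}\cdots\theta^{k+N}\le\lambda$ for all large $k$. After enlarging $N$, this holds for all $k$. Choose $n>2N$ and $M=1/(1-\lambda)$. Each new cut is one of the functions $M-x_i$, with values in $[M-1,M]$. After $N$ rescalings it is at most $\lambda M=M-1$, so the newest cuts dominate it. Hence on $\X$ the function $h^{k-1}$ is a maximum of at most $2N$ cuts, and it does not depend on some coordinate $x_i$. Since $c_i>0$, the candidate has $x^k_i=0$, and so $f(x^k)\ge M$. The left side of \eqref{eq:extest} is then nonnegative and the right side is nonpositive. Again the test never holds.
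\end{proof}

\section{Conclusions}\label{sec:conc}
The convergence of DRSD follows from two counting facts: only finitely many dual vertices can be discovered, and any $N+1$ consecutive candidates include two that are close when $N$ is large enough. The cutting-plane models need not converge, and the frequency of incumbent changes plays no role. With the standard scaling of cuts, this gives optimality of all accumulation points without a proximal term.

\appendix
\section{Proofs for the Two Standard Ambiguity Sets}\label{sec:app}
For completeness, we check (P1)--(P3) for the two families considered in \cite[Propositions~2.1 and 2.2]{GB}, under explicit regularity conditions. The mixing argument below is standard; see \cite{SX,LPX} for related approximation results.

Let $\widehat P^k$ be the empirical distribution of $\omega^1,\dots,\omega^k$. Both families have the form
\[
 \amb=\{P\text{ on }\Omega\mid\rho(P,P^\star)\le\eta\},\qquad
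 \hamb^k=\{P\text{ on }\Omega^k\mid\rho(P,\widehat P^k)\le\eta\}.
\]
For Wasserstein sets, $\rho$ is the $1$-Wasserstein distance $d_{\rm w}$ and $\eta>0$. For moment sets, $\rho(P,P')=\|\E_P\psi-\E_{P'}\psi\|$ for a map $\psi:\Omega\to\mathbb R^q$, and $\eta=0$.

\begin{proposition}
Assume (A1)--(A4). Suppose that $\Omega$ is a compact subset of a Euclidean space and is the support of $P^\star$, and that $r$, $T$ and $\psi$ are continuous. Then both families satisfy (P1)--(P3) with $\theta^k=(k-1)/k$, with probability one.
\end{proposition}
\begin{proof}
Property (P3) holds because $T$ is bounded. In both cases $\rho(P,P')$ is a seminorm of $P-P'$; for $d_{\rm w}$ this is Kantorovich--Rubinstein duality. Since $\widehat P^k=\theta^k\widehat P^{k-1}+(1-\theta^k)\delta_{\omega^k}$, we have
$\rho(\theta^kP+(1-\theta^k)\delta_{\omega^k},\widehat P^k)=\theta^k\rho(P,\widehat P^{k-1})$, which gives (P1).

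By uniform continuity of $Q$ and $\psi$, both $\operatorname{dist}$ and $\rho$ tend to zero uniformly as $d_{\rm w}$ does. It therefore suffices to prove (P2) for the distance $d_{\rm w}$. Almost surely, $d_{\rm w}(\widehat P^k,P^\star)\to0$ by the law of large numbers, and $\max_{\omega\in\Omega}\min_{j\le k}\|\omega-\omega^j\|\to0$ by full support. Moving each point to its nearest observation thus turns any $P\in\amb$ into a distribution $P'$ on $\Omega^k$ with $d_{\rm w}(P,P')\le t_k$ and $\rho(P',\widehat P^k)\le\eta+t_k$. Conversely, every $P'\in\hamb^k$ satisfies $\rho(P',P^\star)\le\eta+t_k$. Here $0<t_k\to0$, and $t_k$ does not depend on $P$ or $P'$.

Let $S=\widehat P^k$ in the first situation and $S=P^\star$ in the second. It remains to restore the constraint $\rho(\cdot,S)\le\eta$ by a mixture that changes $P'$ by $O(t_k)$ in $d_{\rm w}$, and that stays on $\Omega^k$ when $S=\widehat P^k$. For Wasserstein sets, take $(\eta P'+t_kS)/(\eta+t_k)$.

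For moment sets, $b=\E_{P^\star}\psi$ lies in the relative interior of $K=\operatorname{conv}\psi(\Omega)$. Otherwise a proper supporting hyperplane at $b$ would give a continuous, nonnegative, nonzero function on $\Omega$ with $P^\star$-mean zero, contradicting full support. The support functions of the polytopes $\operatorname{conv}\psi(\Omega^k)\subseteq K$ converge to that of $K$ uniformly on the unit sphere, and $\E_{\widehat P^k}\psi\to b$. Hence, for some $\kappa>0$ and all large $k$, the polytope $\operatorname{conv}\psi(\Omega^k)$ contains the ball of radius $\kappa$ about $\E_S\psi$ in the affine hull of $K$. So there is a distribution $R$ on $\Omega^k$ with
\[
 \E_R\psi=\E_S\psi+(\kappa/t_k)(\E_S\psi-\E_{P'}\psi).
\]
The mixture $(\kappa P'+t_kR)/(\kappa+t_k)$ has moment vector $\E_S\psi$, as required.
\end{proof}

\end{document}
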